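# A SHORT PROOF OF SHARP LARGE DEVIATIONS FOR THE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joutard obtained exact equivalents for both tails of the kernel density estimator at a point where the density is positive, using an Edgeworth expansion and two versions of Cramér's condition. We derive the same equivalents directly from Lévy's continuity theorem. One argument covers all nonnegative non-lattice kernels that satisfy Joutard's two exponential moment conditions. The density need only be bounded, and differentiable at the point. The bandwidth satisfies $nh_n\to\infty$ and $nh_n^2\to c<\infty$. The non-lattice condition and the condition $nh_n\to\infty$ are used in the original proof, although its stated hypotheses do not imply them. We show that both are necessary.

**Key words:** kernel density estimator, sharp large deviations, continuity theorem, non-lattice kernel.

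**Résumé :** Joutard a obtenu des équivalents exacts des deux queues de l'estimateur à noyau en un point où la densité est strictement positive. Nous les déduisons directement du théorème de continuité de Lévy, pour tout noyau positif non arithmétique vérifiant ses deux conditions de moments exponentiels. La densité est supposée bornée, et dérivable au point considéré, avec $nh_n\to\infty$ et $nh_n^2\to c<\infty$. Le caractère non arithmétique du noyau et la condition $nh_n\to\infty$, implicites dans la preuve d'origine, sont nécessaires.

**Mots-clés :** estimateur à noyau de la densité, grandes déviations précises, théorème de continuité, noyau non arithmétique.

## 1 Introduction

We begin with the classical case of the mean $\bar Y_n$ of $n$ independent and identically distributed (i.i.d.) centered random variables. For $y>0$, a large deviation principle describes only the logarithm of $\mathbb P(\bar Y_n>y)$. For non-lattice variables with suitable exponential moments, Bahadur and Rao [1] found an equivalent of the probability itself:
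$$\mathbb P(\bar Y_n>y)\sim\frac{e^{-n\ell(y)}}{\tau_y\sigma_y\sqrt{2\pi n}}.$$
Here $\ell$ is the rate function and $\tau_y,\sigma_y$ are positive constants. Estimates of this kind are called sharp large deviations.

Now let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on $\mathbb R$. Let $K:\mathbb R\to[0,\infty[$ be a Borel function with integral $1$, and let $h_n>0$ tend to $0$. The kernel density estimator is
$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).$$
Its logarithmic large deviations are due to Louani [12]. Its sharp large deviations, when $f(x)>0$, form the Main Theorem of Joutard [9, Theorem 3.1]. That proof makes an exponential change of probability, expands the new mean and variance, and then applies an Edgeworth expansion adapted from Hall [8]. The expansion requires a version of Cramér's condition, which is obtained separately for kernels with compact and with unbounded support.

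Several general methods address the same kind of problem. Chaganty and Sethuraman [4] treat arbitrary sequences of random variables through local limit theorems; see also Joutard [10]. In [11], Joutard returns to the kernel density estimator with a general theorem, again based on an Edgeworth expansion. Féray, Méliot and Nikeghbali [7] combine a change of probability with Berry–Esseen estimates. The most economical route we know goes through a local limit theorem, proved as in Breiman [3, Chapter 10], Durrett [6, Section 3.5] or Delbaen, Kowalski and Nikeghbali [5, Theorem 4]. It has three stages. One computes a limit for test functions with compactly supported Fourier transform, passes from these to bounded intervals, and finally proves a uniform bound in order to reach a half-line.

In this paper we prove Joutard's Main Theorem by carrying out only the first of these stages. Instead of the usual exponential weight $e^{\theta u}$, we use
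$$k(u)e^{\theta u},\qquad k(u)=\frac{4(u-\sin u)}{u^3}.$$
The Fourier transform of $k$ has compact support, so the weighted laws converge weakly by dominated convergence and Lévy's theorem. Moreover $k$ is positive and decays only like $u^{-2}$. The *whole tail probability* is therefore the integral of one bounded function against the weighted law, and the theorem follows at once. No Edgeworth expansion, Cramér condition, smoothing inequality, approximation of test functions or truncation of the tail is needed.

The device of weighting a law by a nonnegative function with compactly supported Fourier transform, and then applying Lévy's theorem, comes from the proofs of the local limit theorem in [3] and [6]. The dominated convergence step is standard (see [5]). Our expansion of the Laplace transform is formula (17) of [9] taken at a complex argument, in the spirit of [7]. What we add is a choice of weight that reaches the tail in one step, and the exact condition on the values of the kernel. The other results of [9], including those on the Nadaraya–Watson estimator, are not considered here.

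Section 2.1 lists the assumptions and compares them with those of [9]. Section 2.2 contains the theorem and its complete proof. Section 2.3, which is not used in that proof, shows how the formula must be corrected for lattice kernels.

## 2 Sharp Large Deviations for the kernel density estimator

### 2.1 Notations and assumptions

Fix $x$ with $f(x)>0$. Integrals without limits are taken over $\mathbb R$, and "a.e." refers to Lebesgue measure. Our assumptions are the following.

**(C.1)** The set of real $t$ such that $\int K(z)e^{tK(z)}dz<\infty$ is an open interval $]-\infty,a[$, with $0<a\le\infty$.

**(C.2)** $\int|z|K(z)e^{tK(z)}dz<\infty$ for all $t<a$.

**(C.3)** $f$ is bounded, and differentiable at $x$.

**(C.4)** $K$ is non-lattice: there is no $d>0$ such that $K(z)\in d\mathbb Z$ a.e.

For complex $w$ with $\operatorname{Re}w<a$, put
$$I(w)=\int(e^{wK(z)}-1)\,dz,\qquad J(w)=\int z\,(e^{wK(z)}-1)\,dz,$$
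$$H(w)=-\tfrac12f^2(x)I^2(w)-f'(x)J(w).$$
These functions are well defined and continuous, by (C.1), (C.2) and the inequality
$$|e^{wy}-1|\le|w|\,y\,e^{y\max(\operatorname{Re}w,0)},\qquad y\ge0.\tag{1}$$
The rate function is $\Lambda^*(u)=\sup_{t\in\mathbb R}\{t(u+f(x))-f(x)I(t)\}$.

On $]-\infty,a[$ we have $I'(t)=\int Ke^{tK}$ and $I''(t)=\int K^2e^{tK}\in\,]0,\infty[$. By (C.1) and monotone convergence, $I'$ increases from $0$ to $\infty$, and $I'(0)=1$. So for each $m>0$ there is a unique $\theta<a$ with $f(x)I'(\theta)=m$. It has the sign of $m-f(x)$, and by concavity
$$\Lambda^*(m-f(x))=\theta m-f(x)I(\theta).\tag{2}$$

**Remark 2.1** (Comparison with assumptions (B.1)–(B.8) of [9].)

(i) (C.1) and (C.2) are (B.1) and (B.2). Condition (C.3) is weaker than (B.3), which requires $f$ to be $C^1$ with $f$ and $f'$ bounded.

(ii) For compact support, (B.4)–(B.5) require $K(U)$ to have an absolutely continuous law when $U$ is uniform on the support. This implies (C.4).

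(iii) For unbounded support, [9] assumes (B.6)–(B.8), none of which we need. The proof of [9, Lemma 3.3] also takes for granted that $K(U)$ is non-lattice for $U$ uniform on a suitable interval, and this implies (C.4). Section 2.3 shows that the conclusion of the theorem is false whenever (C.4) fails. Thus (C.4) excludes no valid case.

(iv) If $K\in d\mathbb Z$ a.e., then $\{K>0\}$ has measure at most $1/d$. Hence (C.4) holds for every kernel that is strictly positive on a set of infinite measure.

Besides Fourier inversion, we use the following textbook fact.

**Continuity theorem.** *Let $\mu_n$ and $\mu\ne0$ be finite positive measures on $\mathbb R$ such that $\int e^{isu}d\mu_n(u)\to\int e^{isu}d\mu(u)$ for all real $s$. Then $\int g\,d\mu_n\to\int g\,d\mu$ for every bounded Borel function $g$ that is continuous $\mu$-almost everywhere.*

For probability measures, see [2, Theorems 26.3 and 25.7]. The general case follows on dividing by the total masses, which converge (take $s=0$).

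### 2.2 Main Theorem

**Theorem 2.1.** *Assume $f(x)>0$ and (C.1)–(C.4). Suppose that $nh_n\to\infty$ and $nh_n^2\to c\in[0,\infty[$. Then for every $\alpha>0$,*
$$\mathbb P(\hat f_n(x)-f(x)>\alpha)=\frac{\exp[-nh_n\Lambda^*(\alpha)+cH(\tau)]}{\tau\,(2\pi nh_nf(x)I''(\tau))^{1/2}}\,(1+o(1)),\tag{3}$$
*where $\tau\in\,]0,a[$ solves $f(x)I'(\tau)=f(x)+\alpha$. For every $\alpha\in\,]0,f(x)[$,*
$$\mathbb P(\hat f_n(x)-f(x)<-\alpha)=\frac{\exp[-nh_n\Lambda^*(-\alpha)+cH(-\tau)]}{\tau\,(2\pi nh_nf(x)I''(-\tau))^{1/2}}\,(1+o(1)),\tag{4}$$
*where $\tau>0$ solves $f(x)I'(-\tau)=f(x)-\alpha$.*

**Remark 2.2** The condition $nh_n\to\infty$ is automatic when $c>0$. It is not written in [9, Theorem 3.1], whose proof uses the stronger condition $nh_n/\log n\to\infty$. It cannot be dropped. If $nh_n\le L$ along a subsequence, then $c=0$, and along that subsequence the fraction in (3) is at least $e^{-L\Lambda^*(\alpha)}/(\tau\sqrt{2\pi Lf(x)I''(\tau)})$. This exceeds $2$ for small $\alpha$, because $\tau\to0$ as $\alpha\to0$.

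**Proof.** We treat both tails together. Let $(m,\theta)=(f(x)+\alpha,\tau)$ for (3), and $(m,\theta)=(f(x)-\alpha,-\tau)$ for (4). Write $h=h_n$, $N=nh_n$ and
$$T_n=\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big)-Nm,\qquad\sigma^2=f(x)I''(\theta),\qquad A_n=e^{-N\Lambda^*(m-f(x))+cH(\theta)}.$$
Both statements then read
$$\frac{\sigma\sqrt{2\pi N}}{A_n}\,\mathbb P(\theta T_n>0)\longrightarrow\frac1\tau.\tag{5}$$
We first estimate $\phi_n(t)=A_n^{-1}\,\mathbb E\,e^{(\theta+it)T_n}$ for bounded $t$.

**Lemma 2.1.** *(i) For every real $v$, $\phi_n(v/\sqrt N)\to e^{-\sigma^2v^2/2}$.*

*(ii) For every $R>0$ there are $C,\delta>0$ such that $|\phi_n(t)|\le Ce^{-\delta Nt^2}$ for all $|t|\le R$ and all large $n$.*

*Proof.* Let $w=\theta+it$. All error terms below are uniform for $|t|\le R$. By (C.3), we can write $f(x+u)=f(x)+uf'(x)+u\rho(u)$, where $\rho$ is bounded and $\rho(u)\to0=\rho(0)$ as $u\to0$. Hence
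$$\begin{aligned}\mathbb E\,e^{wK((x-X_1)/h)}&=1+h\int(e^{wK(z)}-1)f(x-hz)\,dz\\&=1+hf(x)I(w)-h^2f'(x)J(w)+o(h^2).\end{aligned}$$
Indeed, by (1) the remainder is at most $h^2|w|\int|z|K(z)e^{K(z)\max(\theta,0)}|\rho(-hz)|\,dz$, and this integral tends to $0$ by (C.2) and dominated convergence. Raise the expansion to the power $n$, using $\log(1+\varepsilon)=\varepsilon-\varepsilon^2/2+O(|\varepsilon|^3)$ and $nh^2\to c$. This gives
$$\mathbb E\,e^{wT_n}=\exp\big[N(f(x)I(w)-wm)+cH(w)+o(1)\big].$$
By (2) and the identity $m=f(x)\int Ke^{\theta K}$, this says that
$$\phi_n(t)=\exp\big[-Nt^2q(t)+c\,(H(\theta+it)-H(\theta))+o(1)\big],\tag{6}$$
where
$$q(t)=f(x)\int e^{\theta K(z)}\,\frac{1+itK(z)-e^{itK(z)}}{t^2}\,dz\quad(t\ne0),\qquad q(0)=\frac{\sigma^2}2.$$
The fraction has modulus at most $K^2(z)/2$, and tends to $K^2(z)/2$ as $t\to0$. So $q$ is continuous on $\mathbb R$, and (6) gives (i).

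For $t\neq0$, condition (C.4) gives
$$\operatorname{Re}q(t)=\frac{f(x)}{t^2}\int e^{\theta K(z)}\big(1-\cos(tK(z))\big)\,dz>0.$$
Since also $q(0)>0$, the minimum $\delta$ of $\operatorname{Re}q$ on $[-R,R]$ is positive. Now (6) gives (ii). $\square$

We next introduce the weight. Let $\Delta(t)=(\max(1-|t|,0))^2$. Two integrations by parts give
$$k(u):=\int\Delta(t)e^{itu}\,dt=\frac{4(u-\sin u)}{u^3},\qquad k(0)=\frac23.$$
Thus $k$ is continuous and strictly positive, and $u^2k(u)\to4$ as $|u|\to\infty$. Define finite positive measures on $\mathbb R$ by
$$\mu_n(B)=\frac{\sigma\sqrt{2\pi N}}{A_n}\,\mathbb E\big[k(T_n)\,e^{\theta T_n}\,\mathbf 1_{\{T_n\in B\}}\big],\qquad\mu(B)=\int_Bk(u)\,du.$$

**Lemma 2.2.** *For every real $s$, $\int e^{isu}d\mu_n(u)\to\int e^{isu}d\mu(u)$.*

*Proof.* We have $e^{isu}k(u)=\int\Delta(t-s)e^{itu}dt$. Fubini's theorem and the substitution $t=v/\sqrt N$ give
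$$\int e^{isu}d\mu_n(u)=\sigma\sqrt{2\pi N}\int\Delta(t-s)\phi_n(t)\,dt=\sigma\sqrt{2\pi}\int\Delta\Big(\frac v{\sqrt N}-s\Big)\,\phi_n\Big(\frac v{\sqrt N}\Big)\,dv.$$
By Lemma 2.1 with $R=|s|+1$, the last integrand is bounded in modulus by $Ce^{-\delta v^2}$ and tends to $\Delta(-s)e^{-\sigma^2v^2/2}$. The limit is therefore $2\pi\Delta(-s)$. By Fourier inversion, this equals $\int e^{isu}k(u)\,du$. $\square$

Finally, let
$$g(u)=\frac{e^{-\theta u}}{k(u)}\,\mathbf 1_{\{\theta u>0\}}.$$
This function is continuous except at $0$. It is bounded, because $1/k(u)=O(1+u^2)$. By Lemma 2.2 and the continuity theorem,
$$\frac{\sigma\sqrt{2\pi N}}{A_n}\,\mathbb P(\theta T_n>0)=\int g\,d\mu_n\longrightarrow\int g\,d\mu=\int_{\{\theta u>0\}}e^{-\theta u}\,du=\frac1\tau.$$
This is (5), and the theorem is proved. $\square$

### 2.3 The case of a lattice kernel

The assumptions written in [9] for unbounded support allow some lattice kernels. For example, let $K$ be the indicator function of $\bigcup_{j\ge1}[j,j+2^{-j}]$. It satisfies (B.1) and (B.2) with $a=\infty$, and its support is unbounded, which is (B.6). Moreover
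$$\int K^{1/p}e^{tK}=e^t<\infty,\qquad\Big|\int\sin(tK(z))f(x-h_nz)\,dz\Big|\le\|f\|_\infty,$$
so (B.7) and (B.8) hold as well. The next result gives the correct equivalents for such kernels. It also covers the uniform kernel.

**Proposition 2.1.** *Keep all the assumptions of Theorem 2.1 except (C.4), and suppose that (C.4) fails. Then there is a largest $d>0$ such that $K\in d\mathbb Z$ a.e. Formulas (3) and (4) hold once their right-hand sides are multiplied by*
$$\frac{\tau d\,e^{-\tau r_n}}{1-e^{-\tau d}},\tag{7}$$
*where $r_n\in\,]0,d]$ is determined by $nh_n(f(x)\pm\alpha)\pm r_n\in d\mathbb Z$, with upper signs for (3) and lower signs for (4). Without this factor, (3) is false for some $\alpha>0$.*

**Proof.** We keep the notation of Section 2.2. Formula (6), the continuity of $q$ and Lemma 2.1(i) did not use (C.4).

Consider the additive group $\{t:tK\in2\pi\mathbb Z\text{ a.e.}\}$. It is nontrivial, and its nonzero elements are exactly the zeros of $\operatorname{Re}q$. Since $q(0)>0$, it is discrete. It therefore equals $(2\pi/d)\mathbb Z$ for some $d>0$, and this $d$ is the largest number with $K\in d\mathbb Z$ a.e. In particular $\operatorname{Re}q>0$ on $[-\pi/d,\pi/d]$, so Lemma 2.1(ii) holds for $R=\pi/d$.

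Almost surely $T_n\in d\mathbb Z-Nm$. For $u$ in this set, orthogonality of the exponentials gives
$$\mathbb P(T_n=u)=\frac{dA_n}{2\pi}\int_{-\pi/d}^{\pi/d}e^{-(\theta+it)u}\phi_n(t)\,dt.$$
Summing over $u=\pm(r_n+jd)$, $j\ge0$, we get
$$\mathbb P(\theta T_n>0)=\frac{dA_ne^{-\tau r_n}}{2\pi}\int_{-\pi/d}^{\pi/d}\frac{e^{\mp itr_n}}{1-e^{-(\tau\pm it)d}}\,\phi_n(t)\,dt.$$
Put $t=v/\sqrt N$. Since $r_n$ is bounded, dominated convergence shows that the integral is equivalent to $\sqrt{2\pi}\big/\big(\sigma\sqrt N(1-e^{-\tau d})\big)$. This yields the factor (7).

Suppose now that (3) held without this factor for all $\alpha\in[1,2]$. Then (7) would tend to $1$, so $r_n=r_n(\alpha)$ would converge for each such $\alpha$. The functions
$$\chi_n(\alpha)=e^{2\pi iN(f(x)+\alpha)/d}=e^{-2\pi ir_n(\alpha)/d}$$
would then converge pointwise on $[1,2]$ to a measurable function $\chi$ of modulus $1$. By dominated convergence, $\int_1^2\chi_n\bar\chi\,d\alpha\to1$. But $N\to\infty$, so this integral tends to $0$ by the Riemann–Lebesgue lemma, a contradiction. $\square$
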